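\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\eb}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\title[The marine riser with a single actuator]{Stabilization and approximate control of the marine riser model with non-cubic drag by a single actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

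\begin{document}

\begin{abstract}
We consider the clamped marine riser equation with arbitrary $C^1$ tension and drag $b|u_t|^pu_t$, where $p\ge1$ and $p\ne2$. One scalar control gives global approximate controllability in any time. It also gives global asymptotic stability, through a time-varying sampled feedback from finitely many volume averages. The control may be a uniform force on one finite-volume element at an end of the riser, or an arbitrarily small displacement of one end. The linearized equation need not be stabilizable: the drag itself turns resonant high-frequency waves into any desired distributed force. With the controlled element as the only sensor, bounded sets can be steered into arbitrarily small balls if and only if no nonzero equilibrium has zero mean on that element.
\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the control of the marine riser equation
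\begin{equation}\label{eq}
mu_{tt}+ku_{xxxx}-[a(x)u_x]_x+\gamma u_{tx}+b|u_t|^pu_t=f(t)\chi_J(x),\quad x\in(0,L),\ t>0,
\end{equation}
by one scalar input $f$, under the clamped boundary conditions
\begin{equation}\label{bc}
u(0,t)=u_x(0,t)=u(L,t)=u_x(L,t)=0 .
\end{equation}
The constants $m,k,b>0$ are the mass per unit length, the bending stiffness and the drag coefficient, and $\gamma\in\R$ is the Coriolis parameter. The effective tension $a\in C^1[0,L]$ may have any sign and size. The function $\chi_J$ is the indicator of a fixed interval $J\subset(0,L)$. Throughout the paper we assume that
\begin{equation}\label{p}
p\ge1,\qquad p\ne2,
\end{equation}
and that $J$ is of one of two types:
\begin{itemize}
\item[(J1)] exactly one endpoint of $J$ is an end of the riser;
\item[(J2)] $J$ is one of the $N\ge2$ equal cells of $(0,L)$, and either $N$ is even or $\gamma L/(4N\sqrt{mk})\notin\pi\Z$.
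\end{itemize}

A riser is a long pipe joining a floating platform to the sea bed, and the physical drag law is the quadratic one, $p=1$. Under strong compression the pipe buckles, and the number of buckling modes grows with the compression. Most of the pipe is hard to reach, so one wants to know how few actuators can straighten it.

Stability and decay without control, for tensions that exclude buckling, go back to \cite{Ko,KaKu}. Control at the top end has been used to suppress vibrations in related models (see, e.g., \cite{Seg}). For arbitrary tension, Ahmedov, Kalantarov and Namazov \cite{AKN} obtained global stabilization with finitely many Fourier modes. Kalantarov, Namazov and Titi \cite{KNT}, whose paper is our starting point, obtained it with the finite-volume feedback $-\mu\sum_{i=1}^N\overline u_i\chi_{J_i}$ of Azouani and Titi \cite{AzTi}.

These feedbacks act along the whole riser, and they need at least as many actuators as there are buckling modes. Indeed, with fewer actuators some combination of these modes is not seen by the feedback, and its closed-loop energy is negative and cannot increase. We are not aware of a global result for \eqref{eq} in which the number of actuators is independent of the tension.

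We show that one actuator is enough. Under \eqref{p} and (J1) or (J2), our results are the following.
\begin{itemize}
\item The displacement can be made to follow any finite-energy path, uniformly in $C^1[0,L]$ and to any accuracy. The system is globally approximately controllable in the energy space in any time (Theorem \ref{Tc}).
\item A time-varying sampled feedback, which reads the same finite-volume averages as in \cite{KNT}, makes the zero state globally asymptotically stable (Theorem \ref{Ts}). For $p=1$ the quantity $\|u_t\|^2+\|u_{xx}\|^2$ is $O(t^{-1}\log t)$, and it is $O(t^{-2})$ at the sampling times. The bound in \cite{KNT}, with $N$ actuators, is $O(t^{-2/3})$.
\item Both statements remain true if the only control is the displacement of the top end. This displacement can be taken arbitrarily small in $C^1$ (Theorem \ref{Tb}).
\item Suppose that only $\int_Ju\,dx$ is measured. Then every bounded set can be steered into every ball, in any time, if and only if no nonzero equilibrium has zero mean on $J$ (Theorem \ref{To}).
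\end{itemize}
These are nonlinear phenomena. For some tensions no single actuator stabilizes either the linearized equation or the linearly damped equation (Remark \ref{Rlin}).

The proofs rest on two facts. First, the single control can cancel every force that oscillates fast in time, with no small divisors. Second, the drag acting on four suitably resonant waves has a nonzero mean, and these means span a dense set of forces. The second fact involves the fifth harmonics of the nonlinearity, which is why cubic drag is excluded.

Several ideas come from earlier work. Producing new control directions by oscillation and convexity is the method of Agrachev and Sarychev \cite{AS}. The use of auxiliary motions that start and end at rest is Coron's return method \cite{Coron}, and the averaging of a nonlinearity by a fast signal is the classical dither \cite{ZaSh}. Closest in spirit is the work of Niu and Xiang \cite{NiXi}. They control the cubic Schr\"odinger equation in small time through high-frequency packets, with a localized but infinite-dimensional control. For the Navier--Stokes system with finitely many scalar controls, see \cite{NeRi,NS}.

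Section 2 fixes the setting and shows how fast forces are cancelled. Section 3 constructs the forces generated by the drag. Sections 4, 5 and 6 treat controllability, stabilization and the single sensor, respectively.

\section{Preliminaries}

After rescaling $x$, $t$ and $u$ we have $m=k=b=1$ and $L=\pi$. Put $c=\gamma/4$, $\chi=\chi_J$, $g(s)=|s|^ps$, and
\[
Au=u_{xxxx}-(au_x)_x,\qquad \cL u=u_{tt}+\gamma u_{tx}+Au .
\]
Condition (J2) now says that $N$ is even or $c/N\notin\Z$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,\pi)$. The state $\bu=(u,u_t)$ lies in $\cH=H^2_0\times L^2$, with $|\bu|^2=\|u_{xx}\|^2+\|u_t\|^2$, and $B_M$ is the closed ball of radius $M$ about $0$ in $\cH$. Let $\cV=H^4\cap H_0^2$. For a bounded open time interval $I$ set $Q=(0,\pi)\times I$, $\cT(I)=C_c^\infty(I;\cV)$ and
\[
\|Z\|_*=\int_I\|Z(t)\|\,dt,\qquad |w|_1=\sup_Q|w_x|,\qquad \tn w=\sup_Q\big(|w_t|+|w_{xx}|\big).
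\]

For $V,s\in\R$ the increment $D=g(V+s)-g(V)$ satisfies
\begin{equation}\label{mono}
\begin{gathered}
C^{-1}(|V|+|s|)^ps^2\le Ds\le C(|V|+|s|)^ps^2,\\
|D-g'(V)s|\le C(|V|+|s|)^{p-1}s^2 .
\end{gathered}
\end{equation}
Given $V\in L^\infty(Q)$ and $F\in L^1(I;L^2)$, consider
\begin{equation}\label{w}
\cL w+D=F,\qquad D=g(V+w_t)-g(V),
\end{equation}
with \eqref{bc} and initial data $z\in\cH$. The Galerkin and monotonicity method \cite{LiSt} gives a unique solution with $\bw\in C(\bar I;\cH)$ and $w_t\in L^{p+2}(Q)$. It satisfies
\[
\frac d{dt}E(w)=(F-D,w_t),\qquad E(w):=\tfrac12\|w_t\|^2+\tfrac12(Aw,w).
\]
This identity is justified by mollifying in time; the Coriolis term drops out. By Gronwall's lemma,
\begin{equation}\label{en}
\sup_I|\bw|^2+\iint_QDw_t\le C_I\big(|z|+\|F\|_*\big)^2 .
\end{equation}
For two solutions with the same $V$ and $F$, the energy $E(w^1-w^2)$ does not increase, and
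\begin{equation}\label{lip}
\sup_I|\bw^1-\bw^2|\le C_I|z^1-z^2| .
\end{equation}
It is essential that $C_I$ does not depend on $V$ or $F$. Finally, let $\cL w=Z$, and fix $0\le\eta\in C_c^\infty(I)$ with $\int\eta=1$. The multiplier $\eta w$ gives
\begin{equation}\label{mult}
\int_I\eta E(w)\,dt\le C\|w_t\|_{L^2(Q)}^2+C|w|_1\|w_t\|_{L^2(Q)}+\frac12\int_I\eta\,(Z,w)\,dt .
\end{equation}

The actuator enters only through the next lemma. Note that $\Omega$ is allowed to be an eigenfrequency.

\begin{lemma}\label{Lode}
For real $\Omega$ with $\kappa=|\Omega|^{1/2}$ large, and for every complex $G\in L^2(0,\pi)$, there are a complex $\phi\in\cV$ and $F\in\mathbb C$ such that
\[
P_\Omega\phi:=\phi''''+i\gamma\Omega\phi'-\Omega^2\phi=G+F\chi,
\]
and $\|\phi^{(l)}\|_{L^\infty}\le C\kappa^{l-3}\|G\|_{L^1}$ for $l=0,1,2$. The constant $C$ is independent of $\Omega$ and $G$.
\end{lemma}

\begin{proof}
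Let $J=(x_1,x_2)$. By conjugation we may take $\Omega=\kappa^2$. By the reflection $x\mapsto\pi-x$, which changes the sign of $\gamma$, we may take $x_1>0$. The symbol $q(\xi)=\xi^4-\gamma\kappa^2\xi-\kappa^4$ has the roots
\[
\xi_{1,2}=\pm\kappa+c+O(\kappa^{-1}),\qquad \xi_{3,4}=\pm i\kappa-c+O(\kappa^{-1}).
\]
A fundamental solution of $P_\Omega$ is
\[
\Phi(x)=i\sum_{j=1}^3\frac{e^{i\xi_jx}}{q'(\xi_j)}\quad(x>0),\qquad \Phi(x)=-i\frac{e^{i\xi_4x}}{q'(\xi_4)}\quad(x<0).
\]
On $[-\pi,\pi]$ we have $\Phi^{(l)}=O(\kappa^{l-3})$, and the integrals of $\Phi^{(l)}$ over subintervals are $O(\kappa^{l-4})$. Put
\[
e_j=e^{i\xi_jx}\ \ (j=1,2,3),\qquad e_4=e^{i\xi_4(x-\pi)},\qquad e_5=\kappa^4\,\Phi*\chi .
\]
Then $e_j^{(l)}=O(\kappa^l)$ on $[0,\pi]$ for $l\le2$. The clamped conditions read $B\phi=0$, where
\[
B\phi=\big(\phi(0),\ \phi(\pi),\ \phi(0)+\phi'(0)/\kappa,\ \phi(\pi)-\phi'(\pi)/\kappa\big).
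\]
Up to $o(1)$, and with $*$ denoting bounded entries,
\begin{gather*}
Be_{1,2}=\big(*,*,1\pm i,(1\mp i)e^{i(c\pm\kappa)\pi}\big),\\
Be_3=(1,0,0,0),\qquad Be_4=(0,1,0,0),\qquad Be_5=(*,*,0,\Gamma).
\end{gather*}
The third entry of $Be_5$ is exponentially small because $x_1>0$. To find $\Gamma$, note that for $s>0$ the leading part of $\kappa^4(\Phi-\Phi'/\kappa)(s)$ is
\[
\tfrac\kappa4\big[(1+i)e^{i\xi_1s}+(1-i)e^{i\xi_2s}-2e^{i\xi_3s}\big].
\]
Integration gives
\[
\Gamma=\frac1{\sqrt2}\Big[e^{ics}\sin\Big(\kappa s+\frac\pi4\Big)\Big]_{s=\pi-x_2}^{s=\pi-x_1}-
\begin{cases}1/2,&x_2=\pi,\\0,&x_2<\pi.\end{cases}
\]
The minors of the matrix $(Be_1,\dots,Be_5)$ that omit the fifth and the second column have moduli $4|\cos\kappa\pi|+o(1)$ and $\sqrt2|\Gamma|+o(1)$, respectively.

We claim that $|\cos\kappa\pi|+|\Gamma|$ is bounded below. If $x_2=\pi$, then $|\Gamma|\ge1-1/\sqrt2$. Otherwise the limits are $s=j\pi/N$ and $s'=s+\pi/N$, and $\Gamma$ is periodic in $\kappa$. It is then enough to show that $\Gamma\ne0$ at $\kappa=n+\frac12$. Suppose that
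\[
e^{ic\pi/N}\sin(\kappa s'+\pi/4)=\sin(\kappa s+\pi/4).
\]
Since $\sin(\kappa\pi/N)\neq0$, the two sines do not both vanish. Hence $c/N\in\Z$. Squaring gives $\sin2\kappa s'=\sin2\kappa s$, and so $\cos\kappa(s+s')=0$. Thus $N$ divides $(2n+1)(2j+1)$ and is odd, contrary to (J2).

The matrix therefore has a uniformly bounded right inverse. Extend $G$ by zero. We can choose $\alpha_j=O(\kappa^{-3}\|G\|_{L^1})$ so that $\phi=\Phi*G+\sum_{j=1}^5\alpha_je_j$ satisfies $B\phi=0$. Then $F=\kappa^4\alpha_5$.
\end{proof}

We measure the part of a force $Z$ that the control cannot cancel by the seminorm
\[
[Z]=\inf\big\{\tn r+\|Z+\cL r-f\chi\|_*:\ r\in\cT(I),\ f\in C_c^\infty(I)\big\}\le\|Z\|_* .
\]
We call $r$ a \emph{corrector}. For complex $Z$ we allow complex $r$ and $f$, and take real parts afterwards.

We also need a way of sharing time. Given finitely many weights $q_\nu>0$ with sum $1$, divide $(0,1)$ into open intervals of lengths $q_\nu$. For an integer $l$, let $I_\nu$ be the set of $t\in I$ for which the fractional part of $lt$ lies in the $\nu$-th interval.

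\begin{lemma}\label{Lfast}
Let $G_n,G\in L^2(0,\pi)$ and $\Omega_n\in\R$. Then $[\eta(t)e^{i\Omega_nt}G_n(x)]\to0$ in each of the following cases:
\begin{itemize}
\item[(a)] $\eta\in C_c^\infty(I)$, $|\Omega_n|\to\infty$, and $G_n$ is bounded in $L^1$;
\item[(b)] $\eta\in L^1(I)$, $|\Omega_n|\to\infty$, and $G_n$ is bounded in $L^2$;
\item[(c)] $\eta\in L^1(I)$, $\Omega_n=0$, and $G_n\rightharpoonup0$ in $L^2$.
\end{itemize}
Moreover, for $\eta\in L^\infty(I)$,
\begin{equation}\label{share}
[\eta\,(\chi_{I_\nu}-q_\nu)\,G]\to0\quad\text{as }l\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
In case (a) take $r=-\eta e^{i\Omega_nt}\phi_n$, with $\phi_n$ from Lemma \ref{Lode}. Then $\tn r=O(|\Omega_n|^{-1/2})$. Apart from a multiple of $\chi$, the remainder is
\[
-e^{i\Omega_nt}\big[\eta''\phi_n+\eta'(2i\Omega_n\phi_n+\gamma\phi_n')-\eta(a\phi_n')'\big],
\]
which has the same order.

In cases (b) and (c) we may assume by density that $\eta\in C_c^\infty(I)$. Then (b) follows from (a). For (c) take $r=-\eta\phi_n$, where $\phi_n\in\cV$ solves $\phi_n''''=G_n$. By compactness, $\phi_n\to0$ in $C^2$.

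For \eqref{share}, approximate the periodic function $\chi_{I_\nu}-q_\nu$ in $L^1$ by trigonometric polynomials in $lt$ with zero mean, and use (b).
\end{proof}

\section{Forces generated by the drag}

In this section we produce distributed forces from small, fast motions. For $\rho\in\Z+\frac12$ and $\vartheta\in\R$ let
\[
h_{\rho,\vartheta}(x)=\cos(cx+\vartheta)\cos(\rho x+\pi/4).
\]
Let $\cW$ be the real span of these functions. Let $\|G\|_\cW$ be the infimum of $\sum|\alpha_\nu|$ over all finite representations $G=\sum\alpha_\nu h_\nu$, where $h_\nu=h_{\rho_\nu,\vartheta_\nu}$. We have
\[
\cos((c+\rho)x+\vartheta)=h_{\rho,\vartheta-\pi/4}+h_{-\rho,\vartheta+\pi/4},
\]
and the functions $e^{i(c+1/2+2j)x}$, $j\in\Z$, form an orthogonal basis of $L^2(0,\pi)$. Expansion in this basis gives three facts.
\begin{itemize}
\item[(W1)] $\cW$ is dense in $L^2$.
\item[(W2)] Every $\zeta\in H^1_0$ is a series $\sum\alpha_\nu h_\nu$ with $\sum|\alpha_\nu|<\infty$.
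\item[(W3)] For $0<\delta\le\frac12$, the indicator of an interval is within $C\delta$ in $L^2$ of some $G\in\cW$ with $\|G\|_\cW\le C\log(1/\delta)$.
\end{itemize}
For (W3), the coefficients are $O(1/|j|)$, and we keep those with $|j|\le\delta^{-2}$.

\subsection*{Four resonant waves}
Fix $\rho$ and $\vartheta$, and let $n\to\infty$ through the integers. Put
\[
(n_1,n_2,n_3,n_4)=n\,\big(1,\ n^2,\ n^2+n+1,\ (n+1)^2\big),
\]
and set $\kappa_j=n_j+\rho$ and $\omega_j=\kappa_j^2-\rho^2$. One checks that
\[
n_1+n_2+n_4=2n_3,\qquad n_1^2+n_2^2+n_4^2=2n_3^2 .
\]
It follows that $\omega_4=2\omega_3-\omega_1-\omega_2$. Define the phases
\[
y_j=\kappa_jx+\pi/4,\qquad s_j=\omega_jt+cx\ \ (j\le3),\qquad s_4=\omega_4t+cx+\vartheta .
\]
With $\theta=cx+\vartheta$ and $\sigma=\rho x+\pi/4$ they satisfy
\begin{equation}\label{res}
s_4=2s_3-s_1-s_2+\theta,\qquad y_4=2y_3-y_1-y_2+\sigma .
\end{equation}

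Let $\varsigma$ be a smooth function with $0\le\varsigma\le1$, equal to $1$ near $0$ and to $0$ near $\pi$. For $\kappa\in\mathbb N+\frac12$ the function
\[
\psi_\kappa=\cos\Big(\kappa x+\frac\pi4\Big)-\frac{\varsigma(x)}{\sqrt2}e^{-\kappa x}-\cos\Big(\kappa\pi+\frac\pi4\Big)\varsigma(\pi-x)e^{-\kappa(\pi-x)}
\]
belongs to $\cV$. Our waves are $W_j=\omega_j^{-1}\sin(s_j)\,\psi_{\kappa_j}(x)$. For every $\eta\in C_c^\infty(I)$,
\begin{equation}\label{waves}
\begin{gathered}
[\cL(\eta W_j)]\to0,\qquad |\eta W_j|_1\to0,\qquad \limsup\tn{\eta W_j}\le6\sup|\eta|,\\
(\eta W_j)_t-\eta\cos s_j\cos y_j\to0\quad\text{in }L^\infty(I;L^2).
\end{gathered}
\end{equation}
Only the first statement needs proof. Drop the index $j$. Since $\gamma=4c$,
\[
P_\omega(e^{icx}\psi)=e^{icx}\big[\psi''''-\omega^2\psi+4ic(\psi'''+\omega\psi')+O(\kappa^2)\big].
\]
Here $\psi''''-\omega^2\psi=O(\kappa^2)$. Also $\psi'''+\omega\psi'$ is $O(\kappa)$, apart from boundary layers whose $L^1$ norm is $O(\kappa^2)$. Hence $\cL(\eta W)$ is the imaginary part of $e^{i\omega t}(\eta G_0+\eta'G_1+\eta''G_2)$, with the $G_i$ bounded in $L^1$. Lemma \ref{Lfast}(a) applies.

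Let $\langle\cdot\rangle$ denote the mean over $(s,y)=(s_1,s_2,s_3,y_1,y_2,y_3)\in\mathbb T^6$, where $\mathbb T=\R/2\pi\Z$.

\begin{lemma}\label{Lav}
Let $\Theta(s,y,\theta,\sigma)$ be continuous on $\mathbb T^8$. Let $\Theta_n(x,t)$ and $\overline\Theta(x)$ be the values of $\Theta$ and $\langle\Theta\rangle$ at the phases above. Then $\Theta_n\rightharpoonup\overline\Theta$ in $L^2(Q)$, and
\[
[\eta\,\zeta\,(\Theta_n-\overline\Theta)]\to0\qquad\text{for }\eta\in L^1(I),\ \zeta\in L^2(0,\pi).
\]
\end{lemma}

\begin{proof}
By uniform approximation it suffices to treat a function of $(\theta,\sigma)$ times $e^{i(\mathbf k\cdot s+\mathbf l\cdot y)}$, with $(\mathbf k,\mathbf l)\ne0$. As polynomials in $n$, the frequencies $\omega_1,\omega_2,\omega_3-\omega_2$ have degrees $2,6,5$. So if $\mathbf k\ne0$, the time frequency tends to infinity and Lemma \ref{Lfast}(b) applies. The wave numbers $\kappa_1,\kappa_2,\kappa_3-\kappa_2$ have degrees $1,3,2$. So if $\mathbf k=0$, the spatial frequency tends to infinity and Lemma \ref{Lfast}(c) applies.
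\end{proof}

\subsection*{The mean drag}
Put $X_j=\cos s_j\cos y_j$, $Y=\cos2s_3\cos2y_3$ and
\begin{gather*}
S=X_3+\lambda X_1+\lambda X_2,\\
P=\cos(2s_3-s_1-s_2+\theta)\cos(2y_3-y_1-y_2+\sigma).
\end{gather*}
By \eqref{res}, $P$ is the velocity profile of $W_4$. The function $g'(S)$ is even in each of its six variables, so
\begin{equation}\label{K}
\langle g'(S)P\rangle=K\cos\theta\cos\sigma,\qquad K=\langle g'(S)X_1X_2Y\rangle .
\end{equation}
Also $\langle g(S)\rangle=0$, since shifting all $s_j$ by $\pi$ changes the sign of $S$.

\begin{lemma}\label{LK}
Under \eqref{p}, $K>0$ for all small $\lambda>0$.
\end{lemma}

\begin{proof}
Let $\Xi(v)=\langle|v+X_3|^pY\rangle=\int_{-1}^1|v+r|^p\varrho(r)\,dr$. Here $\varrho$ is the density of $X_3$ with weight $Y$:
\[
\varrho(v)=\frac2{\pi^2}\int_{|v|}^1\frac{(2r^2-1)(2v^2r^{-2}-1)}{\sqrt{(1-r^2)(r^2-v^2)}}\,dr=\frac2{\pi^2}\log\frac1{|v|}+O(1).
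\]
If $p=1$, then $\Xi''=2\varrho$ is positive near $0$. If $p>1$, then $\Xi''=p(p-1)|\cdot|^{p-2}*\varrho$ is continuous, because $\varrho\in L^q$ for every finite $q$. Moreover,
\begin{align*}
\Xi''(0)&=p(p-1)\big\langle|\cos s_3|^{p-2}\cos2s_3\big\rangle^2\\
&=p(p-1)\Big(\frac{p-2}p\Big)^2\big\langle|\cos s_3|^{p-2}\big\rangle^2>0 .
\end{align*}
So in both cases $\Xi''>0$ almost everywhere near $0$. The variables $X_1,X_2$ are independent and symmetric. Averaging over their signs gives
\[
K=\frac{p+1}4\Big\langle|X_1X_2|\int_{-\lambda|X_1|}^{\lambda|X_1|}\int_{-\lambda|X_2|}^{\lambda|X_2|}\Xi''(v+v')\,dv\,dv'\Big\rangle>0 .\qedhere
\]
\end{proof}

Fix such a $\lambda$. For $\delta>0$ put
\[
\cF(\theta,\sigma)=\langle g(S+\delta P)\rangle,\qquad \cF_{\rho,\vartheta}(x)=\cF(cx+\vartheta,\rho x+\pi/4).
\]
The function $\cF$ is even in each variable, as one sees from $s\mapsto-s$ and $y\mapsto-y$. It changes sign when either variable is shifted by $\pi$, as one sees by shifting all $s_j$ or all $y_j$ by $\pi$. Hence
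\[
\frac1\pi\int_0^{2\pi}\cF(\theta,\sigma)\cos\theta\,d\theta=\sum_{l\ge1\text{ odd}}b_l\cos l\sigma .
\]
By \eqref{K}, $\cF/\delta\to K\cos\theta\cos\sigma$ in $C^1(\mathbb T^2)$ as $\delta\to0$. Convergence in $C^1(\mathbb T)$ implies convergence of the Fourier coefficients in $\ell^1$. We can therefore fix $\delta$ so that $b_1>0$ and $\sum_{l\ge3}|b_l|\le b_1/2$.

For odd $l$ we have $\cos(l\rho x+l\pi/4)=\pm\cos(\pm l\rho x+\pi/4)$ with suitable signs, and $l\rho\in\Z+\frac12$. Therefore
\[
\frac1\pi\int_0^{2\pi}\cF_{\rho,\vartheta'}\cos(\vartheta'-\vartheta)\,d\vartheta'=b_1h_{\rho,\vartheta}+\sum_{l\ge3}\pm b_l\,h_{\pm l\rho,\vartheta}.
\]
Pair this with $\zeta\in L^2$ and take the supremum over $\rho,\vartheta$. The last sum is absorbed, and we obtain
\[
\sup_{\rho,\vartheta}|(h_{\rho,\vartheta},\zeta)|\le C_0\sup_{\rho,\vartheta}(\cF_{\rho,\vartheta},\zeta),\qquad C_0=4/b_1 .
\]
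Here we used $\cF_{\rho,\vartheta+\pi}=-\cF_{\rho,\vartheta}$. By the Hahn--Banach theorem, with the closure taken in $L^2$,
\begin{equation}\label{hull}
G\in C_0\|G\|_\cW\ \overline{\rm conv}\{\cF_{\rho,\vartheta}\}\qquad\text{for every }G\in\cW .
\end{equation}

\begin{proposition}\label{Pkey}
There is a constant $C_1$ with the following property. For every $G\in\cW$, every bounded interval $I$ and every $\eb>0$, there are $U\in\cT(I)$ and $f\in C_c^\infty(I)$ such that
\[
\|\cL U+g(U_t)+G-f\chi\|_*<\eb,\qquad |U|_1<\eb,\qquad \tn U\le C_1\|G\|_\cW^{1/(p+1)} .
\]
\end{proposition}

\begin{proof}
We may assume $G\neq0$. Let $R^{p+1}=C_0\|G\|_\cW$, and let $\eb'>0$. By \eqref{hull}, $-G$ is arbitrarily close in $L^2$ to finite sums $R^{p+1}\sum q_\nu\cF_\nu$, where $\cF_\nu=\cF_{\rho_\nu,\vartheta_\nu}$, $q_\nu>0$ and $\sum q_\nu=1$. By \eqref{share} we can take $l$ large, and then $\eta_\nu\in C_c^\infty(I_\nu;[0,1])$ close to $\chi_{I_\nu}$ in $L^1$, so that
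\[
\Big[G+R^{p+1}\sum_\nu\eta_\nu^{p+1}\cF_\nu\Big]<\eb' .
\]
Let $W_j^\nu$ be the waves with parameters $\rho_\nu,\vartheta_\nu$, and put
\[
U^0=R\sum_\nu\eta_\nu\,\big(W_3^\nu+\lambda W_1^\nu+\lambda W_2^\nu+\delta W_4^\nu\big).
\]
The $\eta_\nu$ have disjoint supports. By \eqref{waves} and Lemma \ref{Lav}, as $n\to\infty$,
\[
[\cL U^0]\to0,\qquad \Big[g(U^0_t)-R^{p+1}\sum_\nu\eta_\nu^{p+1}\cF_\nu\Big]\to0 .
\]
So for large $n$ we have $[\cL U^0+g(U^0_t)+G]<\eb'$, $|U^0|_1<\eb'$ and $\tn{U^0}\le CR$. Take a corresponding corrector $r$ and control $f$, and set $U=U^0+r$. For $\eb'\le R$ the corrector changes $g(U^0_t)$ by at most $CR^p\eb'$ pointwise. It remains to choose $\eb'$ small.
\end{proof}

\section{Approximate controllability}

In this section we make the solution of \eqref{eq}--\eqref{bc} follow a prescribed path $v$ on $I=(0,T)$. Suppose first that $v\in C^\infty(\bar I;\cV)$, and let $\eb>0$. By (W1) there is a step function $G:I\to\cW$ with
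\[
\|\cL v+g(v_t)-G\|_*<\eb .
\]
For $0<\tau<1$ and an integer $l\ge1/T$, let $\Sigma$ be the set of $t\in I$ for which the fractional part of $lt$ is less than $\tau$. Then $|\Sigma|\le2\tau T$.

Divide $\Sigma$ into finitely many intervals on which $G$ is constant, and apply Proposition \ref{Pkey} to $G/\tau$ on each of them. This gives $U\in\cT(I)$, supported in $\Sigma$, and $f_1\in C_c^\infty(I)$, with
\begin{gather*}
\|\cL U+g(U_t)+\tau^{-1}\chi_\Sigma G-f_1\chi\|_*<\eb,\\
|U|_1<\eb,\qquad\tn U\le C\tau^{-1/(p+1)} .
\end{gather*}
The constant depends on $G$, but not on $\tau$ or $l$. By \eqref{mono},
\[
\|g(v_t+U_t)-g(v_t)-g(U_t)\|_*\le C|\Sigma|\,\tau^{-p/(p+1)}\le C\tau^{1/(p+1)} .
\]
Fix $\tau$ so that this is less than $\eb$.

By \eqref{share}, $[G-\tau^{-1}\chi_\Sigma G]\to0$ as $l\to\infty$. Let $r$ and $f_2$ be a corresponding corrector and control. Since $\tn U$ is bounded independently of $l$, for large $l$ the function $\tilde u=v+U+r$ satisfies
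\[
\|\cL\tilde u+g(\tilde u_t)-f\chi\|_*<4\eb,\qquad |\tilde u-v|_1<2\eb,
\]
where $f=f_1+f_2$. Also $\tilde u=v$ near $t=0$ and near $t=T$.

Now let $u$ be any solution with the control $f$. Then $w=u-\tilde u$ solves \eqref{w} with $V=\tilde u_t$ and $\|F\|_*<4\eb$. By \eqref{en},
\[
|u-v|_1+|\bu(T)-\bv(T)|\le C_T\big(\eb+|\bu(0)-\bv(0)|\big).
\]
Smooth paths are dense among the paths with $\bv\in C([0,T];\cH)$. Any two states are joined by such a path: use solutions of $v_{tt}+v_{xxxx}=0$ multiplied by cutoffs in time. We arrive at the following result.

\begin{theorem}\label{Tc}
Assume \eqref{p} and {\rm(J1)} or {\rm(J2)}. Let $T,\eb>0$ and $v\in C([0,T];H^2_0)\cap C^1([0,T];L^2)$. There is $f\in C_c^\infty(0,T)$ such that the solution of \eqref{eq}--\eqref{bc} with $\bu(0)=\bv(0)$ satisfies
\[
\sup_{0\le t\le T}\|u_x(t)-v_x(t)\|_{L^\infty}+|\bu(T)-\bv(T)|<\eb .
\]
In particular, every state in $\cH$ can be steered arbitrarily close to every other state in any time.
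\end{theorem}

\begin{remark}\label{Rlin}
Let $\gamma=0$ and $a\equiv-10$. The functions $\cos x-\cos3x$ and $\sin^3x$ lie in $\cV$ and solve $A\phi=-9\phi$. For any actuator profile in $L^2$, some nonzero combination $\phi$ of them is orthogonal to the profile. If the drag is replaced by $\beta u_t$, with $\beta\ge0$, then $\alpha=(u,\phi)$ solves $\alpha''+\beta\alpha'=9\alpha$ for every control. So these linear equations cannot be stabilized by one actuator.
\end{remark}

\begin{remark}
Some condition on $J$ is necessary. If $\gamma=0$ and both $a$ and $J$ are symmetric about the midpoint, then every solution that starts from $0$ remains symmetric.
\end{remark}

\section{Stabilization by a single actuator}

In this section we construct a stabilizing feedback. Let $\Pi u=\sum_{i=1}^{N_0}\overline u_i\chi_{J_i}$, where $\overline u_i$ is the average of $u$ over the $i$-th of $N_0$ equal cells $J_i$. This partition is used only for observation and need not be related to $J$. As in \cite{KNT}, we choose $N_0$ and $\mu>0$ so that
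\begin{equation}\label{coer}
\cE(w):=E(w)+\frac\mu2\|\Pi w\|^2\ge c_0|\bw|^2\qquad\text{on }\cH,\quad c_0>0 .
\end{equation}
This holds for all large $N_0$ and $\mu$, because $\|w-\Pi w\|\le(\pi/N_0)\|w_x\|$ (see \cite{AzTi}) and $\|w_x\|^2\le\|w\|\|w_{xx}\|$.

Set $t_j=j^{1/3}$, $T_j=(t_j,t_{j+1})$ and $\delta_j=\frac12(1+t_j)^{-2}$ for $j\ge0$. Then $|T_j|\le C\delta_j$, and every nonnegative integer is one of the $t_j$. By (W3), for each $j$ and each $\xi\ne0$ in the range of $\Pi$ there is $G\in\cW$ with
\[
\|G+\mu\xi\|\le C\delta_j\|\xi\|,\qquad \|G\|_\cW\le C\|\xi\|\log(2+t_j).
\]
Proposition \ref{Pkey} gives $U\in\cT(T_j)$ and $f_{j,\xi}\in C_c^\infty(T_j)$ such that, with $e=\cL U+g(U_t)+G-f_{j,\xi}\chi$,
\begin{equation}\label{Uj}
\begin{gathered}
\|e\|_*\le\delta_j|T_j|\,\|\xi\|,\qquad |U|_1\le\|\xi\|,\\
\tn U\le C\big(\|\xi\|\log(2+t_j)\big)^{1/(p+1)} .
\end{gathered}
\end{equation}
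Fix these choices, and take $G$, $U$ and $f_{j,\xi}$ to be zero when $\xi=0$. The feedback is
\begin{equation}\label{fb}
f(t)=f_{j,\xi_j}(t)\quad\text{for }t\in[t_j,t_{j+1}),\qquad \xi_j=\Pi u(t_j).
\end{equation}
The closed loop has a unique global solution, obtained one interval at a time.

Let $U$, $G$ and $e$ now denote the functions pieced together along this solution, and put $w=u-U$. Then $\bw(t_j)=\bu(t_j)$, and on $T_j$
\begin{gather*}
\cL w+\mu\Pi w+D=F,\qquad D=g(U_t+w_t)-g(U_t),\\
F=\mu\Pi\big(w(t)-w(t_j)\big)+(G+\mu\xi_j)-e .
\end{gather*}
Thus $w$ obeys the closed loop of \cite{KNT}, with a modified drag and a small error. We have
\[
\|F(t)\|\le\ell(t)\sup_{[t_j,t]}\cE^{1/2},\qquad \int_{T_j}\ell\,dt\le C\delta_j|T_j| .
\]
In particular $\int_n^{n+1}\ell\,dt\le C(1+n)^{-2}$.

Write $Q_n=(0,\pi)\times(n,n+1)$, $\cE_n=\cE(w(n))$ and $d_n=\iint_{Q_n}Dw_t$. Since $\frac d{dt}\cE=(F-D,w_t)$, Gronwall's lemma gives
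\begin{equation}\label{bd}
\cE(w(t))\le C\cE_n\qquad\text{for all }t\ge n\ge0 .
\end{equation}
For $n\ge1$ and $t\in[n,n+1]$ it follows that
\begin{equation}\label{two}
\cE_{n+1}+d_n\le(1+Cn^{-2})\cE_n,\qquad \cE_n\le\cE(w(t))+d_n+Cn^{-2}\cE_n .
\end{equation}

We now argue as in Nakao's method \cite{Nak}. Apply \eqref{mult} on $(n,n+1)$ with $Z=F-D-\mu\Pi w$. Together with the second inequality in \eqref{two} and Young's inequality, this gives, for large $n$,
\[
\cE_n\le C\big(d_n+\|w_t\|_{L^2(Q_n)}^2+\|D\|_{L^1(Q_n)}^2\big).
\]
By \eqref{mono} and H\"older's inequality,
\begin{gather*}
\|w_t\|^2_{L^2(Q_n)}\le Cd_n^{2/(p+2)},\\
\|D\|_{L^1(Q_n)}^2\le Cd_n\iint_{Q_n}(|U_t|+|w_t|)^p\le Cd_n\Big(\sup_{Q_n}|U_t|^p+d_n^{p/(p+2)}\Big).
\end{gather*}
Let $\bu(0)\in B_M$. By \eqref{Uj}--\eqref{two}, $d_n\le C_M$ and $|U_t|^p\le C_M\log(2+n)$ on $Q_n$. Hence
\[
\cE_n\le C_M\big(d_n^{2/(p+2)}+d_n\log(2+n)\big),
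\]
and therefore
\[
\cE_{n+1}\le\cE_n\Big(1+Cn^{-2}-C_M^{-1}\min\Big\{\cE_n^{p/2},\frac1{\log(2+n)}\Big\}\Big).
\]
Take $\Lambda$ large and then $n$ large, both depending only on $M$. If $n^{2/p}\cE_n\ge\Lambda$, the last factor is at most $(1+1/n)^{-2/p}$. So the sequence $n^{2/p}\cE_n$ cannot increase while it is above $\Lambda$, and by \eqref{bd} it is bounded. Thus
\[
|\bw(t)|\le C_M(1+t)^{-1/p}.
\]
If $|\bu(0)|\le1$, this and \eqref{bd} also give $\|\xi_j\|\log(2+t_j)\le C|\bu(0)|^{1/2}$. Combining these bounds with \eqref{Uj}, we obtain the stabilization theorem.

\begin{theorem}\label{Ts}
Assume \eqref{p} and {\rm(J1)} or {\rm(J2)}, and let $N_0,\mu$ satisfy \eqref{coer}. Then the feedback \eqref{fb} makes the zero state of \eqref{eq}--\eqref{bc} globally asymptotically stable in $\cH$. If $\bu(0)\in B_M$, then for all $t\ge0$ and $j\ge0$
\begin{gather*}
\|u_x(t)\|_{L^\infty}\le C_M(1+t)^{-1/p},\qquad |\bu(t_j)|\le C_M(1+t_j)^{-1/p},\\
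|\bu(t)|\le C_M\big((1+t)^{-1/p}\log(2+t)\big)^{1/(p+1)} .
\end{gather*}
If $|\bu(0)|\le1$, then $\sup_{t\ge0}|\bu(t)|\le C|\bu(0)|^{1/(2p+2)}$.
\end{theorem}

Next we remove the force altogether and move the top end instead:
\begin{equation}\label{top}
\cL u+g(u_t)=0,\qquad u(0,t)=u_x(0,t)=u_x(\pi,t)=0,\qquad u(\pi,t)=f(t).
\end{equation}
For smooth $f$, solutions are defined by subtracting a smooth lifting of the boundary value, which leads to \eqref{w}.

In the definition of $\cT(I)$, replace $\cV$ by $\{\phi\in H^4:\phi(0)=\phi'(0)=\phi'(\pi)=0\}$, and replace $\chi$ by $0$ everywhere. In Lemma \ref{Lode} we now need only $B\phi\in\mathbb C\,(0,1,0,1)$. This vector takes the place of $Be_5$, with $\Gamma=1$, so the lemma holds again. The remaining arguments are unchanged, and the control is now the value of $\tilde u$ or $U$ at $x=\pi$. Only the correctors contribute to this value, and they can be made as small as we wish in the norm $\tn\cdot$. This proves the following.

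\begin{theorem}\label{Tb}
Assume \eqref{p}, and let $\eb_0>0$. Theorems \ref{Tc} and \ref{Ts} hold for the boundary control problem \eqref{top}, with controls satisfying $|f(t)|+|f'(t)|\le\eb_0$ for all $t$.
\end{theorem}

\section{Control with a single sensor}

In this section we return to \eqref{eq}--\eqref{bc} and measure only $\mathsf y(t)=(u(t),\chi)$. The relevant condition is
\begin{equation}\label{det}
\phi\in\cV,\quad A\phi=0,\quad(\phi,\chi)=0\quad\Longrightarrow\quad\phi=0 .
\end{equation}
We first show that along a strong oscillation the adjoint of the linearized equation can be controlled.

\begin{lemma}\label{Ladj}
Let $v^i$ be finitely many functions, each a finite sum of products of a function in $C^\infty(\bar I)$ and a function in $\cV$. There is $C_*$ such that, for every $\Lambda\ge1$, one can find $U\in\cT(I)$, $\Psi^i\in v^i+\cT(I)$ and $f,\varphi^i\in C_c^\infty(I)$ with
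\begin{gather*}
\|\cL U+g(U_t)-f\chi\|_*\le1/\Lambda,\qquad \operatorname{meas}\{(x,t)\in Q:|U_t|\le\Lambda\}\le\Lambda^{-p-2},\\
\|\cL\Psi^i-g'(U_t)\Psi^i_t-\varphi^i\chi\|_*\le1/\Lambda,\qquad \sup_Q|\Psi_t^i|\le C_* .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\beta=\langle g'(S)\rangle$. By (W1), approximate each $\cL v^i$ within $1/(4\Lambda)$ in $\|\cdot\|_*$ by a finite sum of functions $h_\nu(x)$ with smooth coefficients in $t$. Choose $R$ so large that the suprema of all these coefficients add up to at most $R^p$. Since $S\ne0$ almost everywhere, we can also require that
\[
|Q|\,\big\langle\mathbf 1_{\{R|S|\le4\Lambda\}}\big\rangle<\tfrac12\Lambda^{-p-2}.
\]
Next expand $v_t^i$ by (W2), and truncate the series. We obtain finitely many smooth functions $\alpha_\nu^i(t)$ such that
\begin{gather*}
Z^i:=\cL v^i-R^p\Big(\beta v^i_t+K\sum_\nu\alpha_\nu^ih_\nu\Big)\quad\text{satisfies}\quad\|Z^i\|_*<\frac1{2\Lambda},\\
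\sum_{i,\nu}\sup_I|\alpha^i_\nu|\le C' ,
\end{gather*}
with $C'$ independent of $\Lambda$. Choose weights $q_\nu>0$ with sum $1$ and $|\alpha^i_\nu|\le2C'q_\nu$. With cutoffs $\eta_\nu\in C_c^\infty(I_\nu;[0,1])$, put
\[
U=R\sum_\nu\eta_\nu(W_3^\nu+\lambda W_1^\nu+\lambda W_2^\nu),\qquad \Psi^i=v^i+\sum_\nu\eta_\nu q_\nu^{-1}\alpha^i_\nu W_4^\nu .
\]
For large $n$, $\Psi^i_t$ is bounded by a constant independent of $\Lambda$. By \eqref{waves}, \eqref{K} and Lemma \ref{Lav}, as $n\to\infty$ we have $[\cL U+g(U_t)]\to0$, $[\cL\Psi^i-\cL v^i]\to0$ and
\[
\Big[g'(U_t)\Psi^i_t-R^p\sum_\nu\eta_\nu^p\big(\beta v^i_t+K\eta_\nu q_\nu^{-1}\alpha_\nu^ih_\nu\big)\Big]\to0 .
\]

Keep $R$ fixed. Take $l$ large, then $\eta_\nu=1$ on all but a small part of $I_\nu$, and then $n$ large. By \eqref{share}, the quantities
\[
[\cL U+g(U_t)]\qquad\text{and}\qquad[\cL\Psi^i-g'(U_t)\Psi^i_t-Z^i]
\]
become as small as we wish. Lemma \ref{Lav}, applied to a continuous cutoff of $RS$, shows that $\{|U_t|\le2\Lambda\}$ then has measure less than $\Lambda^{-p-2}$. Finally, add the correctors to $U$ and $\Psi^i$. They are arbitrarily small in $\tn\cdot$, and $g$ and $g'$ are continuous, so all four bounds follow.
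\end{proof}

Apply the control $f$ of the lemma to data in $B_M$. Then $w=u-U$ solves \eqref{w} with $V=U_t$ and $\|F\|_*\le1/\Lambda$. By \eqref{mono} and \eqref{en},
\[
\sup_I|\bw|^2+\iint_Q(|U_t|+|w_t|)^pw_t^2\le C_M ,
\]
with $C_M$ independent of $\Lambda$. Split $Q$ into the set where $|U_t|+|w_t|>\Lambda$ and its complement, which has measure at most $\Lambda^{-p-2}$. This gives
\begin{equation}\label{lin}
\iint_Qw_t^2+\iint_Q|D-g'(U_t)w_t|\le C_M/\Lambda .
\end{equation}
Now assume \eqref{det}. Fix $M,T,\eb>0$ and a target $z_1\in\cH$, and put $\tau=T/3$.

\emph{Step 1: reduction to finitely many parameters.} On $(0,\tau)$ use the control of Lemma \ref{Ladj} with $v^1=0$. We follow a compactness argument familiar from \cite{ChLa}. Let $d=w^1-w^2$ be the difference of two solutions with data in $B_M$. The energy $E(d)$ does not increase, and $\|\cL d\|_{L^1(Q)}\le C(M,U)$. So \eqref{mult} and \eqref{lin} give
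\[
|(d,d_t)(\tau)|^2\le C_M/\Lambda+C(M,U)\,|d|_1 .
\]
Fix $\Lambda$ so that $C_M/\Lambda<\eb^2/2$. By the Arzel\`a--Ascoli theorem, the functions $w$ form a precompact set for the norm $|\cdot|_1$. Hence the possible states $z=\bu(\tau)$ lie in finitely many balls of radius $\eb$. They also lie in some ball $B_{M'}$. Let $\mathbb P$ be the orthogonal projection of $\cH$ onto the span of the centers of the small balls. Then $|z-\mathbb Pz|\le\eb$.

\emph{Step 2: measurement.} For $z=(u_0,u_1)$ consider the functionals
\[
z\mapsto(u_0,\chi),\qquad z\mapsto(u_0,A\zeta_0)+(u_1,\zeta_1)\quad(\zeta_0,\zeta_1\in\cV).
\]
By \eqref{det} they separate points, so they span a dense subspace of $\cH^*$. The value of the first is $\mathsf y(\tau)$. Hence $\mathbb Pz$ is approximated within $\eb/2$, uniformly on $B_{M'}$, by a linear function of $\mathsf y(\tau)$ and of finitely many functionals
\[
\ell_i(z)=(u_0,A\zeta^i_0)+(u_1,\zeta_1^i).
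\]

On $I=(\tau,2\tau)$ use Lemma \ref{Ladj}, with functions $v^i$ that vanish near $2\tau$ and satisfy $(v^i,v^i_t)(\tau)=(\zeta_0^i,\zeta_1^i)$. The Coriolis terms cancel in the identity
\[
\frac d{dt}\big\{(w_t,\Psi^i_t)+(w,A\Psi^i)\big\}=(F-D,\Psi^i_t)+(w_t,\cL\Psi^i).
\]
Integrating over $I$ and using \eqref{lin}, we find
\[
\Big|\ell_i(z)+\int_I\varphi^i\,(w_t,\chi)\,dt\Big|\le C_{M'}(1+C_*)/\Lambda .
\]
The integral equals $-\int_I(\varphi^i)'\,\big(\mathsf y-(U,\chi)\big)\,dt$, so it is known from the measurement. For large $\Lambda$ we thus obtain an estimate $\hat z\in\mathbb P\cH$ with $|\hat z-z|\le2\eb$.

\emph{Step 3: steering.} Fix a finite $\eb$-net of $B_{M'+2\eb}\cap\mathbb P\cH$. Let $z^*$ be a point of the net nearest to $\hat z$, so that $|z^*-z|\le3\eb$. The control of Step 2 carries $z^*$ to a known state at time $2\tau$. By Theorem \ref{Tc}, some control on $(2\tau,T)$ brings that state within $\eb$ of $z_1$. We apply this control. By \eqref{lip},
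\[
|\bu(T)-z_1|\le(1+3C_T)\eb ,
\]
and $C_T$ does not depend on any of the controls.

Conversely, suppose that $\phi\ne0$ violates \eqref{det}. If $u$ is a solution, then $u+\phi$ is a solution with the same control and the same measurement. No law based on $\mathsf y$ can bring these two closer together. We have therefore proved:

\begin{theorem}\label{To}
Assume \eqref{p} and {\rm(J1)} or {\rm(J2)}. The following are equivalent.
\begin{itemize}
\item[(i)] No nonzero equilibrium of the uncontrolled riser has zero mean on $J$.
\item[(ii)] For all $M,T,\eb>0$ and $z_1\in\cH$, there is a control law, depending only on the past values of $\int_Ju\,dx$, under which $|\bu(T)-z_1|<\eb$ for all $\bu(0)\in B_M$.
\end{itemize}
The law can be chosen to apply a fixed signal on $(0,2T/3)$, followed by one of finitely many signals. The selection depends on finitely many linear functionals of the measurement.
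\end{theorem}

\begin{remark}
Under (i), the bound $M$ need not be known. Let $\eb_j>0$ be arbitrary. On $((j-1)T,jT)$ use the law of Theorem \ref{To} with target $0$, accuracy $\eb_j$ and a radius $M_j$ that bounds $|\bu((j-1)T)|$ for all initial data in $B_j$. Such a radius exists because only finitely many signals can have been used before. Then every solution satisfies $|\bu(jT)|<\eb_j$ for all $j\ge|\bu(0)|$. The velocity may be large between these times, so, unlike Theorem \ref{Ts}, this does not give Lyapunov stability.
\end{remark}

\begin{remark}
Our controls oscillate at high frequency, and we give no estimate of the frequencies or of the size of the force on $J$. We do not claim that the rates in Theorem \ref{Ts} are optimal. For $p=2$ the constant $K$ in \eqref{K} vanishes, and that case is not settled here.
\end{remark}

\end{document}
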